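# Random Exploration with Domain Shrinking: Linear Regret and Tight Worst-Case Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider noise-free Bayesian optimization with a Matérn kernel of smoothness $\nu$ in dimension $d$. We study the REDS algorithm of Salgia, Vakili and Zhao, which queries uniformly random points of a shrinking active region. Its regret was stated to be $\tilde O(\max\{T^{1-\nu/d},1\})$ for objectives with regular level sets. We show that this guarantee is false under both published descriptions of the algorithm. If each component of the active region is sampled separately, the regret is $T^{1-o(1)}$ along a sequence of horizons for a fixed, smooth, monotone function of one variable. If the region is sampled as a whole, the regret is linear on a cubic polynomial, for every $d$ and every $\nu>2$. We complement these examples with matching upper bounds. In both settings, the best choice of the initial batch gives regret $\tilde\Theta(T^{d/(d+\nu)})$, *the rate of explore-then-commit*.

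## 1 Introduction

### 1.1 Noise-Free Bayesian Optimization

A learner seeks the maximum of an unknown function $f$ on $\mathcal X=[0,1]^d$. At time $t$ it selects $x_t\in\mathcal X$ and observes $f(x_t)$ exactly. Its performance is measured by the cumulative regret
$$R(T)=\sum_{t=1}^T\big[\max f-f(x_t)\big].$$
The function has bounded norm in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel of smoothness $\nu$. Exploring once and then committing gives regret $\tilde O(T^{d/(d+\nu)})$. Vakili (2022) posed the optimal regret as an open problem and conjectured the order $\max\{T^{1-\nu/d},1\}$, up to a logarithm.

Salgia, Vakili and Zhao (2024), henceforth SVZ, proposed Random Exploration with Domain Shrinking (REDS) as a solution. REDS alternates between drawing uniform samples from an active region and discarding the points that the samples certify to be suboptimal. Its appeal is that no query is chosen by maximizing an acquisition function. Their Theorem 4.3 and Corollary 4.4 state that it attains the conjectured order whenever the level sets of $f$ are regular.

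SVZ describe the sampling step in two ways. In a footnote to their Section 4.1, and in their regret analysis, every connected component of the active region receives its own batch. We call this version **REDS-C**. In their Algorithm 1, a single pooled batch is drawn from the whole region. We call this version **REDS-P**.

### 1.2 Main Results

We show that neither version has the stated regret. Let $N_1$ be the initial batch size, which SVZ allow to be polylogarithmic in $T$.

For REDS-C on the interval, we determine the worst-case regret up to a factor $(\log T)^\nu$ for all half-integer $\nu$. With polylogarithmic $N_1$, it is
$$T\cdot 2^{-\nu\sqrt{2\log_2T}}.$$
The lower bound holds for every $\nu>0$ and is attained by monotone functions, whose level sets are intervals. It persists if the algorithm keeps all its past data. In every dimension we also prove a lower bound of order $T^{1-\nu/(2d)}$, which exceeds the stated rate polynomially whenever $\nu<2d$.

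For REDS-P with $\nu>2$, the worst-case regret is $\tilde\Theta(N_1+TN_1^{-\nu/d})$ in every dimension. For fixed $N_1$, a single cubic polynomial forces linear regret at all large horizons simultaneously.

The two failures have opposite causes. Under REDS-C, a nearly optimal interval breaks into a rapidly growing number of fragments, which consume the budget. Under REDS-P, two components take turns being so much larger than each other that they are never sampled in the same epoch. Their heights are therefore never compared.

The table gives the consequences for $d=1$, up to logarithmic factors.

| Version, kernel | Stated by SVZ | Worst case, polylogarithmic $N_1$ | Worst case, best $N_1$ |
|---|---|---|---|
| REDS-C, $\nu=1/2$ | $T^{1/2}$ | $T^{1-o(1)}$ | $T^{2/3}$ |
| REDS-C, $\nu=5/2$ | $1$ | $T^{1-o(1)}$ | $T^{2/7}$ |
| REDS-P, $\nu=5/2$ | $1$ | $T$ | $T^{2/7}$ |

These results concern the noise-free regret theorem of SVZ. They do not address its noisy counterpart, or the variance bound for random points on a fixed domain.

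### 1.3 Related Work

The conjectured rate itself is attainable. Iwazaki and Takeno (2025) obtain it for $\nu>1/2$, with no level-set condition, using the phased elimination scheme of Li and Scarlett (2022). That scheme has the elimination rule of REDS but queries points of maximum posterior variance. Our results thus separate the two exploration strategies polynomially. Iwazaki (2025) obtains the rate for GP-UCB, and the preprint arXiv:2612.50813 treats the critical smoothness.

Iwazaki and Takeno also note that the sample-size threshold of SVZ depends on the active region, and they attribute the level-set condition to this dependence. They list the REDS bound as valid under that condition. We know of no earlier counterexample to it.

Uniform sampling from a shrinking candidate set goes back at least to pure adaptive search (Zabinsky and Smith, 1992). It was analyzed for Lipschitz functions by Malherbe and Vayatis (2017). Wang, Balakrishnan and Singh (2018) analyzed it for noisy Hölder functions, using slightly enlarged sets. On a fixed convex domain, random points approximate Sobolev functions optimally up to a logarithm (Krieg and Sonnleitner, 2020). The losses found here arise from the geometry of the regions that the algorithm creates.

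Hiding a bump where no query falls is the standard device for lower bounds in this area (Bull, 2011; Scarlett, Bogunovic and Cevher, 2017). We use it in Section 3, where fragmentation lets a bump of width $T^{-o(1)}$ escape $T$ queries.

## 2 Problem Statement

### 2.1 Matérn Kernels and Regular Objectives

Let $k$ be a Matérn kernel on $\mathcal X=[0,1]^d$ with $k(x,x)=1$. Its RKHS norm $\|\cdot\|$ is equivalent to the norm of the Sobolev space $H^{\nu+d/2}(\mathcal X)$ (Wendland, 2004). The learner knows a bound $B\ge\|f\|$. The letters $c$ and $C$ denote positive constants that depend only on $k$, $d$ and $B$, and may change between occurrences.

SVZ assume polynomial eigendecay, which holds here with exponent $\beta=1+2\nu/d$. They also assume uniformly bounded eigenfunctions. The next lemma verifies this on the interval for the commonly used kernels. We make no claim about that assumption for $d\ge2$.

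**Lemma 2.1.** *If $d=1$ and $\nu+\frac12\in\mathbb N$, the normalized eigenfunctions of $k$ in $L_2[0,1]$ are uniformly bounded.*

Assumption 4.2 of SVZ asks that every level set $\{f\ge y\}$ have at most $M_f$ components, each bi-Lipschitz equivalent to $\mathcal X$ with normalized constants $L_f,L_f'$. Their regret bound depends on $f$ only through these constants and $B$.

Call a convex body *round* if its circumradius is at most $d^{3/2}$ times its inradius. A radial map makes it bi-Lipschitz equivalent to the cube, with normalized constants depending only on $d$.

**Definition 2.2.** A function with $\|f\|\le B/2$ is *strictly regular* if each nonempty level set is a round convex body. It is *regular* if each level set has at most two components, each a round convex body or a point.

Strictly regular functions satisfy Assumption 4.2 to the letter, with $M_f=1$. Regular functions satisfy it once one-point components are permitted, as they must be if objectives with a unique maximizer are to be covered.

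### 2.2 The REDS Algorithm

Set $\mathcal X_1=\mathcal X$ and $N_r=2^{r-1}N_1$. In epoch $r$:

- REDS-P queries $N_r$ independent uniform points of $\mathcal X_r$.
- REDS-C queries $N_r$ independent uniform points of each connected component of $\mathcal X_r$.

Let $\mu_r$ and $\sigma_r^2$ be the noise-free posterior mean and variance computed from the queries of epoch $r$. Both versions then set
$$\mathrm{UCB}_r=\mu_r+B\sigma_r,\qquad \mathrm{LCB}_r=\mu_r-B\sigma_r,$$
$$\theta_r=\sup_{\mathcal X_r}\mathrm{LCB}_r,\qquad \mathcal X_{r+1}=\{x\in\mathcal X_r:\mathrm{UCB}_r(x)\ge\theta_r\}.$$

We regard all points of an epoch as drawn at its start, and allow them to be queried in any order. Regret is counted over the first $T$ queries. In REDS-C, a component of zero volume is served by querying one of its points $N_r$ times. Our lower bounds also hold if such components are skipped. An epoch with infinitely many components never ends.

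### 2.3 Preliminaries on the Posterior

For a finite set $X$ of queries, we use the standard relations
$$\sigma(x)=\sup\{g(x):\|g\|\le1,\ g|_X=0\},\qquad |f(x)-\mu(x)|\le\|f\|\,\sigma(x).\tag{1}$$
They imply
$$f-2B\sigma\le\mathrm{LCB}\le f\le \mathrm{UCB}\le f+2B\sigma\qquad\text{if }\|f\|\le B,\tag{2}$$
$$\mathrm{LCB}\le f-\tfrac B2\sigma,\qquad \mathrm{UCB}\ge f+\tfrac B2\sigma\qquad\text{if }\|f\|\le B/2.\tag{3}$$
As in Lemmas B.3 and B.4 of SVZ, (2) shows that $\theta_r\le\max f$, that no maximizer is ever removed, and that
$$\max f-f(x)\le4B\sup_{\mathcal X_r}\sigma_r\qquad\text{for }x\in\mathcal X_{r+1}.\tag{4}$$

Fix a smooth, radially nonincreasing function $\phi$ that equals $1$ for $|x|\le\frac12$ and $0$ for $|x|\ge1$. Write $\phi_{z,h}(x)=\phi((x-z)/h)$. We need the following classical estimates.

**Lemma 2.3.** *There is an integer $m=m(d,\nu)$ for which the following hold.*

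1. *$\|\phi_{z,h}\|\le Ch^{-\nu}$ for $0<h\le1$.*
2. *$\sigma(x)\ge c\,\mathrm{dist}(x,X)^\nu$.*
3. *Say that $X$ **fills** a cube $Q\subset\mathcal X$ if it meets each of the $m^d$ congruent subcubes of $Q$. If $X$ fills a cube of side $h$, then $\sigma\le Ch^\nu$ on that cube.*

Lemmas 2.1 and 2.3 are proved in Appendix C.

## 3 The Regret of Componentwise Sampling

The worst case of REDS-C on the interval is governed by
$$N_\star=2^{\sqrt{(\log_2N_1)^2+2\log_2T}}.$$
Up to constants, this is the batch size $N_r$ at which the product $N_1N_2\cdots N_r$ reaches $T$.

**Theorem 3.1.** *Consider REDS-C with $d=1$ and $\nu>0$.*

*(a) For every $\delta\in(0,1)$ there is $N_0$ with the following property. Whenever $N_0\le N_1\le T$, some nondecreasing, strictly regular $f\in C^\infty[0,1]$ satisfies, with probability at least $1-\delta$,*
$$R(T)\ge c\,\delta^\nu\,TN_\star^{-\nu}.$$

*(b) If $\nu+\frac12\in\mathbb N$ and $T\ge3$, then every $f$ with $\|f\|\le B$ satisfies, with probability at least $1-1/T$,*
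$$R(T)\le 2BN_1+C\,TN_\star^{-\nu}(\log T)^\nu.$$

*(c) Let $N_1=N_1(T)$ be any choice with $N_1\to\infty$ and $N_1=T^{o(1)}$. There are a single nondecreasing regular $f\in C^\infty[0,1]$ and horizons $T_j\to\infty$ such that*
$$\Pr\big(R(T_j)\ge T_j^{1-1/j}\big)\to1.$$

The functions in (a) have $M_f=L_f=L_f'=1$. By Lemma 2.1, every hypothesis of Theorem 4.3 of SVZ holds for them when $\nu$ is a half-integer. The batch size required there tends to infinity with $T$, so it eventually exceeds $N_0$. Part (c) shows that letting the constants depend arbitrarily on $f$ does not restore the guarantee.

We outline the argument here and give the full proof in Appendix A.

*Proof sketch.* The lower bounds rest on the following lemma.

**Lemma 3.2.** *Let $d=1$, $w\in(0,\frac13]$, $\delta\in(0,1)$ and $N_0(w,\delta)\le N_1\le T$. Suppose that $\|g\|\le B/2$, that $g$ equals its maximum $y$ on $J=[1-w,1]$, and that*
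$$g=y-\eta\ \text{ on }\ I=[1-3w,1-2w],\qquad 0<\eta\le c_1T^{-3\nu},$$
*where $c_1$ is a small constant. Put $\rho=\delta w/(256N_\star)$. With probability at least $1-\delta$, none of the first $T$ queries of REDS-C on $g$ lies in $[1-\rho,1]$.*

Every query in $I$ is recognized as suboptimal and cuts the active region, while most of the gaps between queries survive. Epoch $r$ therefore multiplies the number of components by a factor of order $N_r$.

The interval $J$ is never cut and receives at most $N_r$ queries in epoch $r$. When the budget runs out, it has received only $O(N_\star)$ queries. A bump of width $1/N_\star$ and height $N_\star^{-\nu}$, up to constants, can hide there. Part (b) follows by showing that components cannot multiply faster. ∎

*Remark 3.3.* Appendix B.1 of SVZ bounds the number of components of $\mathcal X_r$ by $M_f$. This is the step that fails, because $\mathcal X_r$ is an intersection of level sets of upper confidence bounds and need not resemble a level set of $f$. Parts (a) and (c) remain true if the posterior uses the data of all epochs.

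For $d\ge2$, a single query no longer disconnects the region. One round of fragmentation still gives a polynomial loss.

**Theorem 3.4.** *Consider REDS-C with any $d\ge1$ and $\nu>0$. For all large $T$ and all $N_1\le\sqrt T$, there is a strictly regular $f$ such that, with probability at least $c$,*
$$R(T)\ge c\,T^{1-\nu/(2d)}.$$

## 4 The Regret of Pooled Sampling

### 4.1 Linear Regret on a Cubic Polynomial

The epochs of REDS-P have fixed lengths, so fragmentation does not lengthen them. The price is that a small component may receive no queries.

**Theorem 4.1.** *Consider REDS-P with $d\ge1$ and $\nu>2$. For every large $N_1$ there is a regular polynomial $f$ of degree three such that, with probability at least $1-C/\log N_1$,*
$$R(T)\ge\frac{T}{4N_1^{\nu/d}(\log N_1)^{2\nu+1}}\qquad\text{for all }T\ge2N_1.$$

The full proof is in Appendix B.

*Proof sketch.* The polynomial has local maxima at two opposite corners of the cube. Their heights are too close for the first epoch to distinguish. Their slopes are very different, so that epoch leaves two pieces whose volumes differ by much more than a factor $N_2$.

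The second epoch then samples only the larger piece. Its posterior says little about the other corner, which survives untouched. The sampled piece is compared only with its own peak. Up to slope and logarithmic factors, its volume falls from $V$ to $(V/N_2)^\nu$, which makes it by far the smaller piece.

The roles are thus exchanged, and we show that the imbalance persists forever. Every second epoch is spent at the lower peak. ∎

Unlike Theorem 3.1(a), this argument uses the fact that REDS discards earlier data.

### 4.2 Comparison with Explore-then-Commit

The first epoch alone gives a guarantee.

**Lemma 4.2.** *For either version, any $d$ and $\nu$, any $T\ge 3$ and any $\|f\|\le B$, with probability at least $1-1/T$,*
$$R(T)\le2BN_1+CT(\log T/N_1)^{\nu/d}.$$

After optimizing $N_1$, the later epochs improve on this by at most logarithmic factors.

**Corollary 4.3.** *Consider REDS-C with $d=1$ and $\nu>0$, or REDS-P with $d\ge1$ and $\nu>2$. There is a constant $N_0$ such that, for all large $T$ and every $N_1\ge N_0$, some regular $f$ has*
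$$R(T)=\tilde\Omega\big(T^{d/(d+\nu)}\big)$$
*with probability at least $1/2$. For REDS-C, $f$ can be taken strictly regular. The choice $N_1=\lceil T^{d/(d+\nu)}\rceil$ attains this order on the whole RKHS ball.*

Since $d/(d+\nu)>\max\{1-\nu/d,0\}$, no increase of the initial batch recovers the stated rate.

## 5 Conclusion

In the settings of Corollary 4.3, REDS is no better in the worst case than explore-then-commit. With a small initial batch, its regret is linear or nearly so. Regularity of the objective does not prevent this, because it controls neither the number nor the relative sizes of the components of the active region.

We have not determined the regret of REDS-P when $\nu\le2$ or when past data are retained. For REDS-C with $d\ge2$, a gap remains between Theorem 3.4 and Lemma 4.2.

## A Proof of Theorems 3.1 and 3.4

We first derive the lower bounds of Theorem 3.1 from Lemma 3.2, and then prove the lemma. The upper bounds and Theorem 3.4 follow.

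### A.1 Proof of Theorem 3.1(a) and (c)

Let $\chi_h$ be the restriction of $\phi_{1,h}$ to $[0,1]$. It is nondecreasing, vanishes on $[0,1-h]$, and equals $1$ on $[1-h/2,1]$.

Let $g$ and $\rho$ be as in Lemma 3.2, and suppose that $f=g$ outside $[1-\rho,1]$. The runs on $f$ and $g$ can be coupled to agree until that interval is queried. Hence, with probability at least $1-\delta$, the run on $f$ has
$$R(T)\ge T(\max f-\max g).\tag{5}$$

For (a), take $w=\frac13$, $g=\eta\chi_{2/3}$ and $f=g+c\rho^\nu\chi_\rho$, with $\eta$ and $c$ small. Lemma 2.3 gives $\|g\|,\|f\|\le B/2$. Every nonempty level set of $f$ is an interval containing $[1-\rho/2,1]$. The claim follows from (5).

For (c), we repeat the construction at finer and finer scales. Let $\|\cdot\|_{(j)}$ be the sum of the RKHS norm and the $C^j$ norm, so that $\|\chi_h\|_{(j)}\le C_jh^{-j-\nu}$. Start with $f_0=0$ and $w_1=\frac13$. Suppose that $f_{j-1}$ is nondecreasing and is constant on $[1-3w_j,1]$. For a horizon $T_j$, set
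$$\delta_j=\frac1{j+1},\qquad \rho_j=\frac{\delta_jw_j}{256N_\star},\qquad \Delta_j=\frac{2^{-j-2}B}{C_j}\,\rho_j^{\,j+\nu}.$$
The assumption on $N_1$ gives $N_\star=T^{o(1)}$. We may therefore choose $T_j\ge j$ so large that
$$N_0(w_j,\delta_j)\le N_1(T_j)\le T_j,\qquad \Delta_j\ge T_j^{-1/j}.$$
Choose $0<\eta_j\le c_1T_j^{-3\nu}$ with $\|\eta_j\chi_{2w_j}\|_{(j)}\le2^{-j-2}B$, and define
$$g_j=f_{j-1}+\eta_j\chi_{2w_j},\qquad f_j=g_j+\Delta_j\chi_{\rho_j},\qquad w_{j+1}=\rho_j/6.$$

The functions $f_j$ converge, in the RKHS and in every $C^j$, to a nondecreasing $f$ with $\|f\|\le B/2$. Each $g_j$ satisfies the hypotheses of Lemma 3.2. Moreover, $f=g_j$ outside $[1-\rho_j,1]$, and $\max f\ge\max g_j+\Delta_j$. By (5), $R(T_j)\ge T_j^{1-1/j}$ with probability at least $1-\delta_j$. ∎

### A.2 Proof of Lemma 3.2

Let $r_\star$ be the smallest $r\ge2$ with $\prod_{i=2}^r(N_i/32)\ge T$. With $n=\log_2N_1\ge5$, we have
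$$\sum_{i=2}^r\log_2(N_i/32)=\sum_{j=1}^{r-1}(n-5+j)\ge\tfrac12\big[(n+r-6)^2-n^2\big].$$
The right side is at least $\log_2T$ once $N_r\ge32N_\star$. Hence $N_{r_\star}\le64N_\star$.

The interval $J$ consists of maximizers, so it always lies in one component, whose length is between $w$ and $1$. The probability that a point drawn in epochs $1,\dots,r_\star$ lies in $[1-\rho,1]$ is thus at most
$$2N_{r_\star}\rho/w\le\delta/2.$$
It remains to show that, with probability at least $1-\delta/2$, these epochs contain at least $T$ queries. This is immediate if one of them never ends.

*Effect of one epoch.* With conditional probability at least $1-e^{-wN_r}$, epoch $r$ queries $J$. In that case $\theta_r=y$. Every queried point of $I$ is then removed, since its upper confidence bound is $y-\eta$.

On the other hand, let $x\in I\cap\mathcal X_r$ be at distance at least $T^{-3}/3$ from all queries of the epoch. By (3) and Lemma 2.3,
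$$\mathrm{UCB}_r(x)\ge y-\eta+cT^{-3\nu}\ge y$$
if $c_1$ is small. So $x$ survives.

*Branching.* Consider a component of length $\lambda$ that receives $N$ uniform queries. Divide it into $N$ equal cells, and group these into $\lfloor N/3\rfloor$ consecutive triples. Call a triple *successful* if its two outer cells contain queries and its middle cell does not.

The probability of success tends to $e^{-1}(1-e^{-1})^2>1/8$ as $N\to\infty$. Moving one query changes the number of successes by at most two. By McDiarmid's inequality, for large $N$ there are at least $N/32$ successes with probability at least $1-e^{-cN}$.

Suppose that a successful triple lies in $I$, that $\theta_r=y$, and that $\lambda/(3N)\ge T^{-3}/3$. The middle third of its empty cell survives, and the queries on either side are removed. The triple therefore contains an entire component of $\mathcal X_{r+1}$, of length at least $\lambda/(3N)$.

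*Iteration.* In epoch 1, at least $wN_1/3-2$ triples lie in $I$. By the same concentration argument, one of them succeeds with probability tending to one as $N_1\to\infty$. Track the component that it produces. In each epoch $2\le r<r_\star$, track $\lceil N_r/32\rceil$ children of every tracked component.

The length condition holds throughout. Indeed, $3N_i\le(N_i/32)^2$ for large $N_1$, so the minimality of $r_\star$ gives
$$\prod_{i=1}^{r_\star-1}3N_i\le3T\prod_{i=2}^{r_\star-1}(N_i/32)^2\le3T^3.$$
At most $N_r^{\log_2N_r}$ components are tracked in epoch $r$. The remaining failure probabilities thus sum to at most
$$\sum_{r\ge1}\Big(e^{-wN_r}+N_r^{\log_2N_r}e^{-cN_r}\Big),$$
which tends to zero as $N_1\to\infty$. Choose $N_0(w,\delta)$ so that the total failure probability is at most $\delta/2$. Outside the failure event, epoch $r_\star$ has at least $\prod_{i=2}^{r_\star}(N_i/32)\ge T$ queries. ∎

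On the same event, all earlier queries in $I$ have been removed, so none lies in a tracked component. The proof is therefore unchanged when the posterior uses all past data, as claimed in Remark 3.3.

### A.3 Proof of Lemma 4.2 and Theorem 3.1(b)

Suppose that a cube $Q\subset\mathcal X$ receives $N$ uniform queries. Divide it into $q^d$ congruent cubes, where
$$q=\big\lfloor m^{-1}(N/(3\log T))^{1/d}\big\rfloor.$$
If $q\ge1$, each of the $(mq)^d\le N$ subcubes is empty with probability at most $T^{-3}$. By Lemma 2.3, with probability at least $1-NT^{-3}$,
$$\sup_Q\sigma\le C(\log T/N)^{\nu/d}.\tag{6}$$
If $q=0$, then (6) holds because $\sigma\le1$.

Lemma 4.2 is trivial for $N_1\ge T$. Otherwise it follows from (6) for the first epoch, together with (4) and the nesting of the active regions.

For Theorem 3.1(b), every component is an interval or a point. A union bound shows that, with probability at least $1-T^{-2}$, (6) holds on every component of every epoch completed by time $T$. By (4), each query of an epoch $r\ge2$ then has regret at most $C(\log T/N_r)^\nu$.

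We next bound the length $n_r$ of epoch $r$. For half-integer $\nu$, the kernel is a polynomial in $|x-x'|$ times $e^{-a|x-x'|}$, for some $a>0$. The queries of the epoch divide $[0,1]$ into at most $n_r+1$ intervals. On each of them, the functions
$$\mu_r-\theta_r\qquad\text{and}\qquad B^2\sigma_r^2-(\theta_r-\mu_r)^2$$
have the form $\sum_{j=-2}^2P_j(x)e^{jax}$, where the $P_j$ are polynomials of bounded degree. By Rolle's theorem, such a function vanishes identically or has at most $C$ zeros.

The inequality $\mathrm{UCB}_r\ge\theta_r$ holds exactly where at least one of these two functions is nonnegative. This set has at most $Cn_r$ components. Since $\mathcal X_r$ has at most $n_r$ components, $\mathcal X_{r+1}$ has at most $Cn_r$. Hence, for a constant $b\ge\nu+1$,
$$n_r\le Q_r:=\prod_{i=1}^r2^bN_i.$$

Let $r_0$ be the first index with $Q_{r_0}\ge T$, and let $n=\log_2N_1$. Then
$$\log_2T\le\sum_{j=0}^{r_0-1}(n+b+j)\le\tfrac12\big[(n+b+r_0)^2-n^2\big],$$
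so $N_{r_0}\ge cN_\star$. The epochs $r\ge\max\{2,r_0\}$ therefore contribute at most $CT(\log T/N_\star)^\nu$.

The sequence $Q_rN_r^{-\nu}$ at least doubles at each step, and $Q_r<T$ for $r<r_0$. The epochs $2\le r<r_0$ thus obey the same bound. The first epoch contributes at most $2BN_1$. ∎

### A.4 Proof of Theorem 3.4

Let $r$ be the first epoch with $N:=N_r\ge C_1\sqrt T$, where $C_1\ge1$ is chosen below. Then $N\le2C_1\sqrt T$. Let $z$ be the centre of the cube, and put
$$\rho=N^{-1/d},\qquad\eta=c\rho^\nu,\qquad g=\eta\,\phi_{z,4\rho},\qquad f=g+\eta\,\phi_{z,\rho}.$$
For small $c$, both functions have norm at most $B/2$. Each nonempty level set of $f$ is a ball or the cube, and $\max f=2\eta$.

With probability at least a positive constant, the fewer than $N$ queries before epoch $r$ all avoid the ball of radius $4\rho$ about $z$. All these observations are zero, so nothing is removed and $\mathcal X_r=\mathcal X$.

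With a further constant probability, epoch $r$ has a query within distance $2\rho$ of $z$, but none within distance $\rho$. Its data then agree with $g$. Hence $\mathrm{LCB}_r\le g\le\eta$, with equality at one query, and so $\theta_r=\eta$.

By (2), (3) and Lemma 2.3, we can fix a side length $h=c\rho$ and a constant integer $K$ with the following properties at points where $f=0$:

- $\mathrm{UCB}_r<\eta$ on every filled cube of side $h$.
- $\mathrm{UCB}_r\ge\eta$ at distance at least $Kh$ from all queries.

Place at least $cN$ disjoint cubical blocks outside the support of $f$, each made of $(2K+3)^d$ cells of side $h$. Call a block *successful* if every cell of its outer layer is filled and its other cells are empty. Each subcube involved has volume a fixed multiple of $1/N$, so the probability of success is bounded below by a positive constant.

By McDiarmid's inequality, at least $c_2N$ blocks succeed with probability at least $1-e^{-cN}$, where $c_2$ does not depend on $C_1$. For large $T$, all the events above therefore occur together with constant probability.

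In a successful block, the outer layer is removed and the central cell survives. Each such block contains its own component of $\mathcal X_{r+1}$, of positive volume. Epoch $r+1$ thus has at least $2c_2N^2$ queries, which exceeds $T$ if $C_1$ is large.

The ball of radius $\rho$ about $z$ survives, because $f\ge\eta$ there. It lies in one component, so at most $2N$ of the first $T$ queries enter it. Every other query has regret at least $\eta$. Therefore
$$R(T)\ge\eta\,(T-2N)\ge cT^{1-\nu/(2d)}.\qquad∎$$

## B Proof of Theorem 4.1 and Corollary 4.3

We start with notation. Put
$$\gamma=\min\Big\{\frac12,\frac{\nu-2}6\Big\},\qquad \ell_r=\log N_r,\qquad K_r=\ell_r^{2\nu+1},\qquad h_r=\Big(\frac{\mathrm{vol}(\mathcal X_r)}{N_r}\Big)^{1/d}.$$
Throughout, $N_1$ is large. All $o(\cdot)$ terms refer to $N_1\to\infty$ and are uniform in $r$.

Let $\zeta(x)=(x_1+\dots+x_d)/d$, $s=N_1^{-(1+2\gamma)/d}$ and $\Delta=N_1^{-\nu/d}/K_1$. The objective is
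$$f=\Delta\zeta-c_0\,\zeta(1-\zeta)(s+\zeta),$$
where the constant $c_0$ is small enough that $\|f\|\le B/2$.

Index the corners $(0,\dots,0)$ and $(1,\dots,1)$ by $i=0,1$. Their coordinates, heights and slope scales are
$$(\zeta_0,v_0,s_0)=(\zeta,0,s),\qquad(\zeta_1,v_1,s_1)=(1-\zeta,\Delta,1).$$
Since $\Delta=o(s)$, the definition of $f$ gives
$$f\le v_i-c\,s_i\zeta_i\ \text{ if }\zeta_i\le\tfrac12,\qquad f\ge v_i-Cs_i\zeta_i\ \text{ if }\zeta_i\le s.\tag{7}$$
In particular, $\max f=\Delta$.

Let $S_i(w)=\{x\in\mathcal X:\zeta_i(x)\le w\}$. For $0<w\le1$, this convex set contains a cube of side $w$ and lies in a cube of side $dw$. It is therefore round and has volume of order $w^d$. As a function of $\zeta\in[0,1]$, $f$ first decreases and then increases. Hence $f$ is regular.

We call $\mathcal X_r\cap S_i(\frac12)$ *piece $i$*. It *has width $w$ at epoch $r$* if it contains $S_i(w/K_r)$ and is contained in $S_i(K_rw)$. Since $K_r$ increases, an unchanged piece keeps its width. The next two lemmas describe a single epoch.

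**Lemma B.1.** *With probability at least $1-C\ell_1^{-2}$, piece $i$ has width $h_1^\nu/s_i$ at epoch 2, for both values of $i$.*

**Lemma B.2.** *Let $r\ge2$. Suppose that at epoch $r$ piece $i$ has width $w\le sN_r^{-\gamma/d}$, and the other piece has width $\bar w\le wN_r^{-(1+\gamma)/d}$. Then*
$$K_r^{-2}\,wN_r^{-1/d}\le h_r\le K_r^2\,wN_r^{-1/d}.\tag{8}$$
*Moreover, with conditional probability at least $1-C\ell_r^{-2}$, all queries of the epoch lie in piece $i$, the other piece is unchanged, and piece $i$ has width $h_r^\nu/s_i$ at epoch $r+1$.*

### B.1 Proof of Theorem 4.1

Define
$$w_2=h_1^\nu/s,\qquad w_3=h_1^\nu,\qquad w_{r+2}=h_r^\nu/s_{r\bmod2}\quad(r\ge2).$$
Pass to logarithms by setting
$$u_r=d\log(1/w_r),\qquad D_r=u_{r+1}-u_r,\qquad \Lambda=d\log(1/s)=(1+2\gamma)\ell_1.$$

We claim that the following holds at every epoch $r\ge2$, provided the events of the two lemmas occurred in all earlier epochs. Piece $r\bmod2$ has width $w_r$, the other piece has width $w_{r+1}$, and
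$$D_r\ge(1+\gamma)\ell_r,\qquad u_r\ge\Lambda+\gamma\ell_r.\tag{9}$$
The inequalities (9) are exactly the hypotheses of Lemma B.2. The assertions about widths follow inductively from the lemmas, so it remains to propagate (9).

Whenever (9) holds at epoch $r$, (8) gives
$$u_{r+2}=\nu(u_r+\ell_r)-\Lambda\,\mathbf 1\{r\text{ even}\}+o(\ell_r).\tag{10}$$
We have $u_2=\nu\ell_1-\Lambda$ and $u_3=\nu\ell_1$. Hence
$$D_2=\Lambda\ge(1+\gamma)\ell_2,\qquad u_2-\Lambda=(\nu-2-4\gamma)\ell_1\ge\gamma\ell_2.$$
Next, (10) with $r=2$ gives
$$D_3-(1+\gamma)\ell_3\ge\big[(\nu-2)(\nu+1)-\gamma(2\nu+3)-o(1)\big]\ell_1>0.$$
If (9) holds at epochs $r$ and $r+1$, subtracting two instances of (10) gives $D_{r+2}\ge\nu D_r-\Lambda-o(\ell_r)$. Therefore
$$D_{r+2}-(1+\gamma)\ell_{r+2}\ge\big[(\nu-2)(1+\gamma)-\gamma-o(1)\big]\ell_r>0.$$
Finally, for $r\ge3$ we have $u_r-\Lambda\ge D_{r-1}\ge\gamma\ell_r$. This proves the claim.

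The total failure probability is at most $C\sum_r\ell_r^{-2}\le C/\ell_1$. Outside the failure event, every query of an even epoch lies in piece $0$, and by (7) has regret at least $\Delta$. Since epoch lengths double, even epochs contain at least a quarter of the first $T$ queries whenever $T\ge2N_1$. Thus $R(T)\ge\Delta T/4$. ∎

### B.2 Proof of Lemmas B.1 and B.2

Both proofs use the following estimate. Put $w'=h_r^\nu/s_i$, and suppose that $w'\le\min\{h_r,s\}$. The expected number of queries in $S_i(h_r/\ell_r^2)$ is at most $C\ell_r^{-2d}$. So with probability at least $1-C\ell_r^{-2}$ there are none.

In that case, every point of $S_i(w'/K_r)$ is at distance at least $h_r/(2\ell_r^2)$ from all queries. By (3), (7) and Lemma 2.3,
$$\mathrm{UCB}_r\ge v_i-\frac{Ch_r^\nu}{K_r}+\frac{c\,h_r^\nu}{\ell_r^{2\nu}}\ge v_i+\frac{h_r^\nu}{K_r}\qquad\text{on }S_i(w'/K_r).\tag{11}$$
Below we write $\rho=\ell_r^2h_r$.

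*Proof of Lemma B.1.* Here $h_1=N_1^{-1/d}$ and $w'\le s\le h_1$, so (11) applies to both corners. Since $h_1^\nu/K_1=\Delta\ge\theta_1$, both sets $S_i(w'/K_1)$ survive.

Partition $\mathcal X$ into congruent cubes of side between $\rho/2$ and $\rho$. All of them are filled with probability at least $1-CN_1e^{-c\ell_1^{2d}}$. Then $\sigma_1\le C\rho^\nu$ everywhere, and by (4) every survivor has $f\ge\Delta-C\rho^\nu$. By (7), every survivor in piece $i$ satisfies
$$\zeta_i\le C\rho^\nu/s_i\le K_1w'.\qquad∎$$

*Proof of Lemma B.2.* The assumed widths give
$$(w/K_r)^d\le\mathrm{vol}(\mathcal X_r)\le C(K_rw)^d,$$
which implies (8). In particular, $\rho\le w/K_r$ and $w'\le h_r\le s$.

Let $Q$ be the cube of side $\rho$ at corner $i$. It lies in piece $i$. We exclude three events:

- The other piece is queried. This has probability at most $CK_r^{2d}N_r^{-\gamma}$.
- The cube $Q$ is not filled. This has probability at most $m^d\exp(-\ell_r^{2d}/m^d)$.
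- Estimate (11) fails. This has probability at most $C\ell_r^{-2}$.

Their total probability is at most $C\ell_r^{-2}$.

On the other piece, $|f|=o(1)$ and all queries are at distance at least $\frac12$. By (3) and Lemma 2.3, $\mathrm{LCB}_r<0$ and $\mathrm{UCB}_r>\Delta$ there. That piece is therefore unchanged.

On piece $i$ we have $\mathrm{LCB}_r\le f\le v_i$. Together with the previous paragraph, this gives $\theta_r\le v_i$. By (11), the set $S_i(w'/K_r)$ survives.

It remains to bound the new piece from outside. Let $\|g\|\le1$, with $g$ vanishing at the queries. Lemma 2.3 gives $|g|\le C\rho^\nu$ on $Q$. Since $\nu>2$, the Sobolev embedding bounds the second derivatives of $g$ by $C$. Difference quotients along the edges of $Q$ then give $|\nabla g|\le C\rho$ at the corner. By Taylor's formula and (1),
$$\sigma_r\le C\big(\rho^\nu+\rho\,\zeta_i+\zeta_i^2\big).$$
On piece $i$ we have $\rho+\zeta_i\le2K_rw=o(s_i)$. Hence (2) and (7) yield
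$$\mathrm{UCB}_r\le v_i-c\,s_i\zeta_i+C\rho^\nu.$$
The corner itself is active, so $\theta_r\ge v_i-C\rho^\nu$. Every survivor in piece $i$ therefore has $\zeta_i\le C\rho^\nu/s_i\le K_rw'$. ∎

### B.3 Proof of Corollary 4.3

The upper bound is Lemma 4.2. For the lower bound, put $M=T^{d/(d+\nu)}$.

Suppose first that $N_1\ge M$. Take $f=c\,\phi_{z,1/4}$, where $z$ is a corner. This function is strictly regular, and its support has volume at most $\frac14$. By Markov's inequality, with probability at least $\frac12$, at least half of the first $\min\{N_1,T\}$ queries miss the support. Here the queries of the first epoch are made in the order drawn. Hence $R(T)\ge cM$.

Now suppose that $N_1<M$. For REDS-P, Theorem 4.1 gives $R(T)=\tilde\Omega(TM^{-\nu/d})=\tilde\Omega(M)$. For REDS-C with $d=1$,
$$\log_2N_\star\le\log_2M+\frac{\log_2T}{\log_2M}=\log_2M+1+\nu.$$
Theorem 3.1(a) with $\delta=\frac12$ then gives $R(T)\ge cTM^{-\nu}=cM$. ∎

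## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma 2.1

We use the classical reduction to a differential equation for kernels with rational spectral density (Youla, 1957). Let $p=\nu+\frac12$. The spectral density is proportional to $(a^2+\xi^2)^{-p}$.

Extend an eigenfunction $\varphi$ with eigenvalue $\lambda$ to the real line by
$$\varphi(x)=\lambda^{-1}\int_0^1k(x,x')\varphi(x')\,dx'.$$
The extension lies in $H^{2p}(\mathbb R)\subset C^{2p-1}(\mathbb R)$. On $(0,1)$ it satisfies $(a^2-\partial^2)^p\varphi=\omega^{2p}\varphi$, where $\omega^{2p}=c/\lambda$. For $x<0$ it is $e^{ax}$ times a polynomial of degree less than $p$. Hence
$$\partial^j(\partial-a)^p\varphi(0)=0\qquad\text{for }0\le j<p,$$
and the reflected conditions hold at $1$.

The characteristic roots solve $z^2=a^2-\omega^2\epsilon$ with $\epsilon^p=1$. As $\omega\to\infty$, the ratios $z/\omega$ converge to $2p$ distinct points of the unit circle. For large $\omega$, two roots are imaginary, $p-1$ have real part at most $-c\omega$, and $p-1$ have real part at least $c\omega$. On $[0,1]$, write
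$$\varphi(x)=\sum_{\operatorname{Re}z\le0}\alpha_ze^{zx}+\sum_{\operatorname{Re}z>0}\alpha_ze^{z(x-1)}.$$
Let $A_0$, $A_-$ and $A_+$ be the largest moduli of the coefficients in the three groups, with $A_\pm=0$ if $p=1$.

Divide the boundary conditions with $j\le p-2$ by $\omega^{p+j}$. They form a scaled Vandermonde system for the coefficients with $\operatorname{Re}z<0$, whose inverse is uniformly bounded. Thus $A_-\le C(A_0+e^{-c\omega}A_+)$. By symmetry, $A_+\le C(A_0+e^{-c\omega}A_-)$.

For large $\omega$ it follows that $A_\pm\le CA_0$, so $\|\varphi\|_\infty\le CA_0$. The two oscillating exponentials are asymptotically orthonormal, and the others have $L_2$ norm $O(\omega^{-1/2})$. Hence $1=\|\varphi\|_{L_2}\ge A_0/2$. The finitely many remaining eigenfunctions are continuous, and so are bounded. ∎

### C.2 Proof of Lemma 2.3

Let $\alpha=\nu+d/2$. Part 1 follows by scaling in $H^\alpha(\mathbb R^d)$. Part 2 follows by inserting $\phi_{x,h}/\|\phi_{x,h}\|$ into (1), with $h=\min\{1,\mathrm{dist}(x,X)\}$.

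For part 3 we use the Bramble–Hilbert lemma of possibly fractional order (Dupont and Scott, 1980), together with the Sobolev embedding. For a cube $Q$ of side $h$ and $g\in H^\alpha(Q)$, they give a polynomial $P$ of degree less than $\lceil\alpha\rceil$ with
$$\sup_Q|g-P|\le Ch^{\alpha-d/2}|g|_{H^\alpha(Q)}.$$
Suppose that $\|g\|\le1$ and $g|_X=0$. Then $|P|\le Ch^\nu$ on $X\cap Q$.

Polynomials of this degree satisfy $\sup_Q|\nabla P|\le Ch^{-1}\sup_Q|P|$. If $m$ is large and $X$ fills $Q$, it follows that $\sup_Q|P|\le2\max_{X\cap Q}|P|$. Thus $|g|\le Ch^\nu$ on $Q$, and (1) completes the proof. ∎
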